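# Exact minimax risk for the latent variable of a 1-factor copula with unknown weak Gaussian residual dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** Fan and Joe showed that the proxy for the latent variable of a $D$-dimensional 1-factor copula stays consistent under weak Gaussian residual dependence. This article determines how much any estimator can improve on it when the residual correlation matrix is unknown. The linking copulas are assumed known, smooth and stochastically increasing, and the latent variable lies in an interval where they are regular. The exact asymptotic minimax risk is found for every class of well-conditioned residual matrices closed under relabelling and direct sums, provided the sample size $N$ is below an explicit multiple of $\log D$. Closed forms follow for two classes. In both, the proxy is minimax only for links of probit form. For links not of this form and a 1-truncated D-vine of unknown order with correlations bounded by $\rho$, the risk constant starts to improve exactly at $N\sim 2\log D/\log\{1/(1-\rho^2)\}$.

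## 1 Introduction

In a high-dimensional factor copula model, the latent variables can be replaced by proxies computed from the observed variables [11, 6]. The proxies are derived under conditional independence. Fan and Joe [7] prove that the 1-factor proxy remains consistent when the residuals have a Gaussian copula whose correlation matrix and inverse have bounded absolute row sums. Their theorem gives no rate, and it leaves open whether another estimator could cope better with unknown residual dependence.

This article answers that question, including the constant, for known links satisfying Assumption 1 below. There are three results.

1. Consider any class of well-conditioned residual matrices closed under relabelling and direct sums. If the sample size $N$ is below an explicit multiple of $\log D$, no estimator has smaller asymptotic worst-case risk than the best additive corrections of the proxy (Theorem 1).
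2. For an eigenvalue class and for 1-truncated D-vines, the minimax risk and the risk of the proxy are explicit Hermite series (Theorem 2). With Frank links and a growing upper eigenvalue bound, the limiting efficiency of the proxy jumps from about $0.69$ to $0$ when the lower eigenvalue bound passes $1/2$ (Corollary 1).
3. For D-vines and links not of probit form, the restriction on $N$ is sharp, including its constant (Theorem 3).

The estimators are of a classical type. Poor and Thomas [15] found the best additive statistic under known stationary dependence, including transformed Gaussian noise, and the Hermite reweighting used here is a version of their idea. Robust choices among additive statistics are studied in [16, 12, 17]. Optimality among additive statistics does not imply optimality among all statistics: when the ordering is known, functions of neighboring pairs can do better [18]. The main contribution here is the lower bound over all estimators.

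Its proof hides dependent blocks among independent variables. Hidden pairings are the subject of the broken sample problem, where [1, 10] determine when the dependence can be detected. The bound here concerns Fisher information, allows blocks of any fixed size, and holds well beyond the point where detection becomes possible. The threshold in Theorem 3 has the same form as that for nearly exact alignment of Gaussian databases [4].

Section 2 defines the model and Section 3 the estimators. Sections 4 and 5 state the results, Section 6 concludes, and Section 7 contains the proofs. The standard normal density and distribution function are $\phi$ and $\Phi$. The orthonormal Hermite polynomials are $h_0,h_1,\dots$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\phi)$.

## 2 The 1-factor copula with unknown residual dependence

### 2.1 Linking copulas

Let $\{C_\theta\}$ be bivariate copulas indexed by a compact metric space $\Theta$, with densities $c_\theta(u,v)$ and conditional distributions $C_\theta(u|v)$. Put $z_\theta(u,v)=\Phi^{-1}(C_\theta(u|v))$. Variable $j$ has a known link $\theta_j$, and a subscript $j$ abbreviates $\theta_j$. As in Theorem 3 of [7], the latent variable is confined to an interval $K=[v_A,v_B]$.

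**Definition 1.** (1-factor copula with Gaussian residual dependence). Let $V$ be uniform on $K$. Let $\boldsymbol Z\sim\mathcal N(\boldsymbol 0,\boldsymbol\Gamma)$ be independent of $V$, where $\boldsymbol\Gamma=(\gamma_{jl})$ is a $D\times D$ correlation matrix. The observed vector $\boldsymbol U$ is defined by $z_j(U_j,V)=Z_j$ for $j=1,\dots,D$.

**Assumption 1**

(i) The function $\log c_\theta(u,v)$ and its first three $v$-derivatives are finite and continuous on $\Theta\times(0,1)\times K$. These derivatives are bounded in absolute value by $B(1+|z_\theta(u,v)|)$ for a constant $B$.

(ii) $C_\theta(u|v)$ is nonincreasing in $v$.

(iii) The empirical distribution of $\theta_1,\dots,\theta_D$ converges weakly to a distribution $\nu$, and $I(v)=\iint(\partial_v\log c_\theta)^2c_\theta\,\mathrm du\,\mathrm d\nu$ is positive on $K$.

Parts (i) and (ii) hold for Gaussian, Frank, Gumbel, Clayton and BB1 links with positive dependence, on compact parameter sets, when $K\subset(0,1)$. For Frank links one can take $K=[0,1]$. Part (iii) is a super-population assumption.

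Let $s_\theta(z,v)$ be the score $\partial_v\log c_\theta(u,v)$, written as a function of $z=z_\theta(u,v)$. Define

$$s_\theta(z,v)=\sum_{k\ge1}a_k(\theta,v)h_k(z),\qquad A_k(v)=\int a_k(\theta,v)^2\,\mathrm d\nu(\theta),$$

so that $I=\sum_kA_k$. The links are *of probit form* if, for every $\theta$ in the support of $\nu$, $z_\theta(u,v)$ is the sum of a function of $u$ and a function of $v\in K$. Gaussian links are the main example.

### 2.2 Residual classes

**Definition 2.** (Residual class). A residual class $\mathcal G$ is a set of correlation matrices that contains the identity matrices, is closed under relabelling of variables and under direct sums, and has all eigenvalues in $[1/\Lambda,\Lambda]$ for some $\Lambda<\infty$. Its $D\times D$ members form $\mathcal G_D$.

Condition 1 of [7], with any fixed bounds on the row sums, defines a residual class. Two further examples, with $0<\rho<1$, will have closed forms.

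- $\mathcal E(\rho,d)$, for an integer $d\ge1$, consists of the matrices with eigenvalues in $[1-\rho,1+d\rho]$. This is a quantitative version of the approximate factor model [2]. It allows clusters of $d+1$ variables with common correlation $\rho$.
- $\mathcal M(\rho)$ consists of the 1-truncated Gaussian D-vines, that is, Markov chains in some order of the variables, with neighboring correlations in $[-\rho,\rho]$.

Write $\boldsymbol\Gamma_\sigma$ for the principal submatrix on an index set $\sigma$, and let

$$\iota=\sup_{\boldsymbol\Gamma\in\mathcal G,\ |\sigma|\ge2}\frac{-\log\det\boldsymbol\Gamma_\sigma}{2(|\sigma|-1)}.$$

A determinant is a product of successive conditional variances. Hence $\iota\le\frac12\log\Lambda$ in general, and $\iota=-\frac12\log(1-\rho^2)$ for $\mathcal M(\rho)$.

Suppose that $N$ independent copies of $\boldsymbol U$ are observed, with the same $\boldsymbol\Gamma$ and separate latent values. Let $(V,\boldsymbol U,\boldsymbol Z)$ refer to the first copy. The scaled minimax risk is

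$$\mathcal R_{D,N}=\inf_{\hat v}\ \sup_{\boldsymbol\Gamma\in\mathcal G_D}D\,\mathrm E(\hat v-V)^2,$$

where $\hat v$ ranges over all measurable functions of the whole sample.

## 3 Proxies and corrected proxies

The proxy of [6, 7], with its integrals taken over $K$, is

$$\widetilde v=\frac{\int_Kv\prod_jc_j(U_j,v)\,\mathrm dv}{\int_K\prod_jc_j(U_j,v)\,\mathrm dv}.$$

A *weight* $\beta=(\beta_k(\theta,v))_{k\ge1}$ is a bounded Borel map from $\Theta$ to $L^2(K;\ell^2)$ that is continuous $\nu$-almost everywhere. It defines $\psi_\theta(z,v)=\sum_k\beta_k(\theta,v)h_k(z)$. It is *normalized* if $\sum_k\int\beta_ka_k\,\mathrm d\nu=1$ for almost every $v$. It is *smooth* if only finitely many $\beta_k$ are nonzero, and these and their first two $v$-derivatives are continuous on $\Theta\times K$.

For a smooth normalized weight, the *corrected proxy* $\hat v_\beta$ is the point of $K$ nearest to

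$$\widetilde v+D^{-1}G(\widetilde v),\qquad G(w)=\sum_{j=1}^D\psi_j\big(z_j(U_j,w),w\big).\tag{1}$$

It uses only the first observation vector. Its error will be described by $\xi_\beta=D^{-1/2}\sum_j\psi_j(Z_j,V)$. For any weight, put

$$F_{\boldsymbol\Gamma}(\beta)=\mathrm E\,\xi_\beta^2=\frac1D\sum_{k\ge1}\sum_{j,l}\gamma_{jl}^k\,\mathrm E\{\beta_k(\theta_j,V)\beta_k(\theta_l,V)\},\tag{2}$$

$$F(\beta)=\limsup_{D\to\infty}\sup_{\boldsymbol\Gamma\in\mathcal G_D}F_{\boldsymbol\Gamma}(\beta),\qquad \mathcal R^*=\inf\{F(\beta):\beta\text{ normalized}\}.$$

## 4 The minimax risk

### 4.1 General residual classes

**Theorem 1.** *(Exact minimax risk). Let Assumption 1 hold and let $\mathcal G$ be a residual class. If $N=N_D\ge1$ satisfies $\limsup\iota N/\log D<1$, then*

$$\lim_{D\to\infty}\mathcal R_{D,N}=\mathcal R^*.$$

*For every smooth normalized weight, $D\,\mathrm E(\hat v_\beta-V)^2-F_{\boldsymbol\Gamma}(\beta)\to0$ uniformly over $\mathcal G_D$. Such weights approach the infimum $\mathcal R^*$.*

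*Proof.* Sections 7.2 and 7.3 give the upper and lower bounds.

*Remark 1.* The lower bound holds even if the latent values of the other $N-1$ observations are revealed. It uses only block diagonal matrices with bounded block size, and these satisfy Condition 1 of [7].

### 4.2 Closed forms

**Theorem 2.** *(Minimax risk and risk of the proxy). Let Assumption 1 hold. Put*

$$\lambda_k=1+d\rho^k\ \text{ for }\mathcal E(\rho,d),\qquad\lambda_k=\frac{1+\rho^k}{1-\rho^k}\ \text{ for }\mathcal M(\rho).$$

*For either class,*

$$\mathcal R^*=\mathrm E\,\frac1{\sum_kA_k(V)/\lambda_k},\qquad \widetilde{\mathcal R}:=\lim_{D\to\infty}\sup_{\boldsymbol\Gamma\in\mathcal G_D}D\,\mathrm E(\widetilde v-V)^2=\mathrm E\,\frac{\sum_k\lambda_kA_k(V)}{I(V)^2}.$$

*Moreover, $\widetilde{\mathcal R}=\mathcal R^*$ if and only if the links are of probit form. The value $\mathcal R^*$ is approached, as $L\to\infty$, by the weights*

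$$\beta_k=\frac{a_k}{\lambda_kJ_L}\,1\{k\le L\},\qquad J_L=\sum_{k\le L}\frac{A_k}{\lambda_k}.\tag{3}$$

Residual dependence inflates the low Hermite components of the score the most, and (3) discounts them accordingly. The gain depends on how much information the high components carry.

**Corollary 1.** *(A transition for Frank links). Take Frank links with parameters in a compact subset of $(0,\infty)$ and limiting distribution $\nu$. Take $K=[0,1]$ and the class $\mathcal E(\rho,d)$. As $d\to\infty$, $\widetilde{\mathcal R}\asymp d$. If $\rho\ge1/2$, then*

$$\frac{\mathcal R^*}{\widetilde{\mathcal R}}\to\frac{\pi^2}{36\arcsin(\rho/2)\arcsin\{1/(2\rho)\}},$$

*which is about $0.69$ at $\rho=1/2$. If $\rho<1/2$, the ratio tends to $0$, and*

$$\mathcal R^*\asymp d^{\log2/\log(1/\rho)}(\log d)^{3/2}.$$

*Proof.* Both results are proved in Section 7.4.

*Remark 2.* Simulation Setting 1 of [7] has Frank links and residual matrices in $\mathcal M(0.45)$. For this class, summing the series gives $\mathcal R^*/\widetilde{\mathcal R}\approx0.971$. Thus no estimator based on one observation vector can reduce the asymptotic worst-case risk of the proxy by more than 3%. For Frank links and $\mathcal E(1/4,100)$, the ratio is about $0.70$.

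## 5 The sample size needed to exploit residual dependence

In Section 6 of [7], residual dependence is located by thresholding residual correlations. Theorem 1 shows that no such procedure improves the asymptotic worst-case risk while $\iota N/\log D$ stays bounded below $1$. For D-vines, thresholding succeeds as soon as this ratio stays bounded above $1$.

**Theorem 3.** *(Sharp threshold for 1-truncated D-vines). Let Assumption 1 hold, with links not of probit form. Take $\mathcal G=\mathcal M(\rho)$ and*

$$N^*=\frac{2\log D}{\log\{1/(1-\rho^2)\}}.$$

*If $\limsup N/N^*<1$, then $\mathcal R_{D,N}\to\mathcal R^*$. If $\liminf N/N^*>1$, then $\limsup\mathcal R_{D,N}<\mathcal R^*$.*

*Proof.* The first assertion is a case of Theorem 1. The second is proved in Section 7.5.

## 6 Conclusion

Under Assumption 1 and below the sample size threshold, the cost of unknown weak Gaussian residual dependence is exactly the value of a game over additive estimating equations. The proxy has the optimal rate. With Frank links it is nearly minimax for moderate Markov dependence, but it can lose an arbitrarily large factor when each variable has many moderately correlated partners.

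The value of the minimax risk above the threshold is not determined here. Estimated links, non-Gaussian residual copulas and bi-factor models are also outside these theorems. Lemma 1 below makes no Gaussian assumption and may be useful for those cases.

## 7 Proofs

### 7.1 Preliminaries

Uniformity in $\boldsymbol\Gamma$ is proved by working along an arbitrary sequence with $\boldsymbol\Gamma\in\mathcal G_D$. The letters $c,C$ denote positive constants, and $\|\cdot\|$ is an $L^2$ norm. A random sequence is $O_*(1)$ if it is bounded in every $L^q$, $q<\infty$. It is $o_*(1)$ if it also tends to $0$ in probability, and hence in every $L^q$.

**Gaussian facts.** The following are used.

(G1) $\mathrm E\,h_k(Z_j)h_{k'}(Z_l)=\gamma_{jl}^k1\{k=k'\}$. By the Schur product theorem, the eigenvalues of $(\gamma_{jl}^k)$ lie between the extreme eigenvalues of $\boldsymbol\Gamma$, for $k\ge1$.

(G2) $\operatorname{Var}f(\boldsymbol Z)\le\Lambda\,\mathrm E|\nabla f(\boldsymbol Z)|^2$. The $L^q$ norm of a polynomial in $\boldsymbol Z$ is at most its $L^2$ norm times a constant depending only on $q$ and the degree [13].

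(G3) For $f_j\ge0$, $\mathrm E\prod_jf_j(Z_j)\le\prod_j\{\mathrm Ef_j(Z_j)^\Lambda\}^{1/\Lambda}$ [3, Theorem 1].

(G4) Let $m_j$ be bounded $C^1$ functions whose derivatives grow at most linearly. Put $s_j=m_j'-zm_j$, $\boldsymbol m=(m_j(Z_j))_j$ and

$$S=\sum_jm_j'(Z_j)-\boldsymbol m^\top\boldsymbol\Gamma^{-1}\boldsymbol Z.\tag{4}$$

Integration by parts gives $\mathrm E(S|Z_j)=s_j(Z_j)$. The variance formula for a Gaussian divergence [14, Proposition 1.3.1] gives $\mathrm ES^2=\mathrm E\,\boldsymbol m^\top\boldsymbol\Gamma^{-1}\boldsymbol m+\sum_j\|m_j'\|^2$. Since $\|s_j\|^2=\|m_j\|^2+\|m_j'\|^2$, it follows that $\mathrm ES^2\le\Lambda\sum_j\|s_j\|^2$.

**Links.** Let $m_\theta(z,v)$ be $\partial_vz_\theta(u,v)$, written as a function of $z$. Fubini's theorem gives, at first for almost every $v$,

$$m_\theta(z,v)\phi(z)=\int_{-\infty}^zs_\theta(x,v)\phi(x)\,\mathrm dx=-\int_z^\infty s_\theta(x,v)\phi(x)\,\mathrm dx.$$

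Thus $-3B\le m_\theta\le0$, and $z_\theta$ is $3B$-Lipschitz in $v$. This supplies dominating functions that justify the identity for all $v$, as well as further differentiation under the integral. A second differentiation gives $|\partial_v^2z_\theta|\le C(1+|z_\theta|)$. Hence $a_k=\int h_k(z_\theta)\,\partial_vc_\theta\,\mathrm du$ has two $v$-derivatives, jointly continuous in $(\theta,v)$. The identity also gives

$$s_\theta=m_\theta'-zm_\theta,\qquad a_k=-\sqrt k\,\langle m_\theta,h_{k-1}\rangle,\qquad a_k^2\le k\|m_\theta\|^2\le3Bk\,a_1.\tag{5}$$

In particular, $A_1>0$ on $K$. Probit form means that $m_\theta$ is free of $z$ on the support of $\nu$, or equivalently that $A_k\equiv0$ for $k\ge2$. A bounded affine function is constant, so it is also equivalent to $A_k\equiv0$ for $k\ge3$.

With these functions $m_j$, (4) is the score for $v$ when $\boldsymbol\Gamma$ is known.

**Weights.** Put $\|\beta\|^2=\mathrm E\sum_k\int\beta_k(\theta,V)^2\,\mathrm d\nu$. By (G1) and weak convergence, $\sqrt F$ is a seminorm bounded by $\sqrt\Lambda\|\beta\|$. Smooth weights are dense for $\|\cdot\|$.

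Consider the map that adds $(1-\sum_k\int\beta_ka_k\,\mathrm d\nu)\,a_1/A_1$ to $\beta_1$. It is continuous, fixes normalized weights, and sends smooth weights to smooth normalized ones. Therefore $\mathcal R^*$ is also the infimum of $F$ over smooth normalized weights.

### 7.2 Proof of Theorem 1: upper bound

**Step A: expansion of the proxy.** The claim is that

$$\sqrt D(\widetilde v-V)=\xi_{a/I}+o_*(1),\qquad\sqrt D(\widetilde v-V)=O_*(1).\tag{6}$$

Condition on $V=v$ and let $\ell(w)=\sum_j\log\{c_j(U_j,w)/c_j(U_j,v)\}$. The $j$th summands of $\ell'$, $\ell''$ and $\ell'''$ are bounded by $C(1+|Z_j|)$, uniformly in $w$. Apply (G3) to their exponentials. It follows that $D^{-1/2}\{\ell^{(i)}(w)-\mathrm E\ell^{(i)}(w)\}$ is sub-Gaussian for $i=1,2$, uniformly in $v$, $w$ and $D$. Writing $\ell'$ as an integral of $\ell''$ gives

$$\Xi:=D^{-1/2}\sup_w|\ell'(w)-\mathrm E\ell'(w)|=O_*(1).$$

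For large $D$, uniformly in $v$ and $w$,

$$cD(w-v)^2\le-\mathrm E\ell(w)\le CD(w-v)^2.$$

The upper bound follows from $\mathrm E\ell'(v)=0$. For the lower bound, the $j$th summand of $-\mathrm E\ell(w)$ is the Kullback–Leibler divergence of the law of $z_j(U_j,w)$ from $\mathcal N(0,1)$. It is therefore at least half the squared mean of $z_j(U_j,w)$. The average of these means is

$$\int_v^wD^{-1}\sum_j\mathrm E\,m_j\big(z_j(U_j,x),x\big)\,\mathrm dx.$$

The integrand converges uniformly in $(v,x)$ to a continuous function. This limit is strictly negative, because $m_\theta\le0$, $A_1>0$ and $c_\theta>0$. The Cauchy–Schwarz inequality now gives the lower bound.

With $y=\sqrt D(w-v)$, it follows that $-Cy^2-\Xi|y|\le\ell\le-cy^2+\Xi|y|$. Hence

$$\int e^\ell\,\mathrm dy\ge e^{-C-\Xi},\qquad\int_{|y|>M}(1+|y|)e^\ell\,\mathrm dy\le Ce^{-cM^2/2}\quad(M\ge2\Xi/c).$$

These bounds imply $\sqrt D|\widetilde v-v|\le C(1+\Xi)$. On bounded sets of $y$, Taylor's formula gives, uniformly,

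$$\ell=yD^{-1/2}\ell'(v)-I(v)y^2/2+o_p(1).$$

Together with the tail bound, this shows that $\sqrt D(\widetilde v-v)=D^{-1/2}\ell'(v)/I(v)+o_p(1)$ for every interior $v$. This proves (6).

**Step B: the correction.** For $G$ in (1), $\sup_w|G''(w)|/D=O_*(1)$ by Section 7.1. By (5) and $h_k'=\sqrt k\,h_{k-1}$,

$$\mathrm E\{G'(V)|V\}=-\sum_{j,k}\beta_k(\theta_j,V)a_k(\theta_j,V).$$

The conditional variance is $O(D)$ by (G1). Normalization therefore gives $G'(V)/D=-1+o_*(1)$. Also, $G(V)/\sqrt D=\xi_\beta=O_*(1)$ by (G2). Expanding $G(\widetilde v)$ about $V$ and using (6) yields

$$\sqrt D(\hat v_\beta-V)=\xi_\beta+o_*(1).\tag{7}$$

Projection onto $K$ does not affect (7), since it cannot increase the error and is inactive with probability tending to one. This proves the assertion about $\hat v_\beta$, and $\limsup\mathcal R_{D,N}\le\mathcal R^*$. □

### 7.3 Proof of Theorem 1: lower bound

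Fix a small $\varepsilon>0$. In Steps A to E, the constants $c,C$ do not depend on $\varepsilon$.

**Step A: finitely many types.** The map $(\theta,v)\mapsto s_\theta(\cdot,v)\in L^2(\phi)$ is uniformly continuous. So $\Theta$ can be partitioned into cells $t=1,\dots,T$, with $\nu$-null boundaries and masses $\nu_t>0$, such that

$$\sup_v\int\|s_\theta-\bar s_{t(\theta)}\|^2\,\mathrm d\nu<\varepsilon^2.\tag{8}$$

Here $t(\theta)$ is the cell of $\theta$, and $\bar s_t$ and $\bar m_t$ are the $\nu$-averages of $s_\theta$ and $m_\theta$ over cell $t$. Call $t(\theta_j)$ the type of variable $j$. Choose $D_0$ so that, for $D\ge D_0$, the proportion of each type $t$ is within $\varepsilon\nu_t$ of $\nu_t$.

**Step B: a least favorable block.** Consider normalized weights that are constant on cells. They form a closed affine subspace of a Hilbert space. It is nonempty because $\sum_t\nu_t\|\bar s_t\|^2\ge I-\varepsilon^2\ge c$.

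Let $\mathcal F$ be the convex hull of the forms $F_{\boldsymbol\Gamma}$ with $\boldsymbol\Gamma\in\mathcal G_D$ and $D\ge D_0$. On these weights, each member of $\mathcal F$ lies between $\|\beta\|^2/(2\Lambda)$ and $2\Lambda\|\beta\|^2$. All minimizations can thus be restricted to one convex, weakly compact set. The forms are convex and weakly lower semicontinuous, so the minimax theorem [5] gives

$$\sup_{F_0\in\mathcal F}\min_\beta F_0(\beta)=\min_\beta\sup_{F_0\in\mathcal F}F_0(\beta)\ge\mathcal R^*.$$

Choose $F_0=\sum_i\omega_iF_{\boldsymbol\Gamma_i}$, with rational $\omega_i$, such that $\min F_0\ge\mathcal R^*-\varepsilon$. Let $\boldsymbol\Omega\in\mathcal G$ be a direct sum of copies of the $\boldsymbol\Gamma_i$, in which the copies of $\boldsymbol\Gamma_i$ occupy a fraction $\omega_i$ of the positions. Its positions $a=1,\dots,b$ inherit types $t(a)$. The number $b_t$ of positions of type $t$ satisfies $|b_t/b-\nu_t|\le\varepsilon\nu_t$.

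For $\boldsymbol X\sim\mathcal N(\boldsymbol0,\boldsymbol\Omega)$ and centered $g_1,\dots,g_T\in L^2(\phi)$, put

$$\mathcal Q(g)=\frac1b\operatorname{Var}\sum_ag_{t(a)}(X_a),\qquad J^*(v)=\sup_{g\ne0}\frac{(\sum_t\nu_t\langle g_t,\bar s_t\rangle)^2}{\mathcal Q(g)}.$$

The function $J^*$ is continuous and $c\le J^*\le C$. Since $F_0(\beta)=\mathrm E\,\mathcal Q(\psi(\cdot,V))$, minimizing separately at each $v$ gives

$$\mathrm E\{1/J^*(V)\}=\min F_0\ge\mathcal R^*-\varepsilon.\tag{9}$$

**Step C: a prior for $\boldsymbol\Gamma$.** Take $n=\lfloor(1-2\varepsilon)D/b\rfloor$ independent blocks with correlation matrix $\boldsymbol\Omega$. Fill their positions uniformly at random with variables of the required types. Make the remaining variables independent singletons. For large $D$ there are at most $3\varepsilon D$ singletons, and at least $p=\lfloor\varepsilon D\min_t\nu_t/2\rfloor$ of each type. The resulting random matrix belongs to $\mathcal G_D$.

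Reveal the latent values of observations $2,\dots,N$. Let $Y_j\in\mathbb R^N$ collect the $N$ residuals of variable $j$. For fixed $V=v$, the data are equivalent to $Y=(Y_1,\dots,Y_D)$ together with the revealed values, which are independent of $Y$ and $\boldsymbol\Gamma$. The Fisher information of this finite mixture is

$$\mathcal I_D(v)=\|\mathrm E(S|Y)\|^2,$$

with $S$ given by (4). By (G4), $\mathcal I_D\le CD$.

**Step D: the information.** Fix $v$. Replace each $m_j$ in $S$ by its cell average. By (G4) and (8), this changes $S$ by at most $\varepsilon\sqrt{\Lambda D}$ in norm, for large $D$. After the replacement, the singletons contribute a term of norm at most $C\sqrt{\varepsilon D}$. The blocks contribute $n$ independent copies of one function $S_0(\boldsymbol X)$.

Write $S_0=\Pi+r$, where $\Pi$ is the orthogonal projection onto the functions $\sum_ag_{t(a)}(X_a)$. These form a closed subspace by (G1). Since $\mathrm E(S_0|X_a)=\bar s_{t(a)}(X_a)$,

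$$\|\Pi\|^2=\sup_g\frac{(\sum_tb_t\langle g_t,\bar s_t\rangle)^2}{b\,\mathcal Q(g)}\le b\big(\sqrt{J^*(v)}+C\varepsilon\big)^2.$$

Lemma 1 below applies to $r$, with points in $\mathbb R^N$. Indeed, $r$ is a fixed function of the first observation, and the observations are independent. This gives uniform integrability and the required orthogonality.

For the remaining condition, $\log q_\sigma$ is a sum of $N$ independent copies of a variable with finite variance and mean $-\frac12\log\det\boldsymbol\Omega_\sigma\le\iota(|\sigma|-1)$. Since $\log p=\log D+O(1)$, the assumption on $N$ gives $q_\sigma/p^{|\sigma|-1}\to0$ in probability. (If $\iota=0$, then $q_\sigma=1$.)

By the lemma, the copies of $r$ contribute $o(\sqrt D)$ to $\|\mathrm E(S|Y)\|$. Conditional expectation does not increase the norms of the other terms. Hence

$$\limsup_{D\to\infty}\mathcal I_D(v)/D\le\bar J(v):=J^*(v)+C\sqrt\varepsilon.$$

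**Step E: the risk.** Let $\chi\in C^1(K)$ vanish at both endpoints. Integration by parts and the Cauchy–Schwarz inequality give the weighted van Trees inequality [8]: for every estimator,

$$\{\mathrm E\chi(V)\}^2\le\mathrm E(\hat v-V)^2\ \mathrm E\{\chi'(V)^2+\chi(V)^2\mathcal I_D(V)\}.$$

Worst-case risk is at least the risk under the prior. Fatou's lemma therefore gives $\liminf\mathcal R_{D,N}\ge(\mathrm E\chi)^2/\mathrm E(\chi^2\bar J)$. Let $\chi\to1/\bar J$ in $L^2$. By (9),

$$\liminf\mathcal R_{D,N}\ge\mathrm E\{1/\bar J(V)\}\ge\mathcal R^*-C\sqrt\varepsilon.$$

Now let $\varepsilon\to0$. □

**Lemma 1.** *(Shuffling hides the non-additive part). Fix $b$ and types $t(1),\dots,t(b)\in\{1,\dots,T\}$. All other objects may depend on $p\to\infty$. Let $Q$ be a law for $b$ points, with all margins $\mu$. Suppose it has density $q$ with respect to $\mu^{\otimes b}$, with marginal densities $q_\sigma$.*

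*Take $n=O(p)$ blocks $\boldsymbol X_1,\dots,\boldsymbol X_n$ from $Q$, and at least $p$ singletons of each type from $\mu$, all independent. Let $Y$ be obtained by shuffling all the points uniformly within types. Suppose that:*

*(a) $r\in L^2(Q)$ is orthogonal to every function $\sum_ag_{t(a)}(x_a)$ with $g_t\in L^2(\mu)$;*

*(b) $r^2$ is uniformly integrable;*

*(c) $q_\sigma/p^{|\sigma|-1}\to0$ in $Q$-probability whenever $|\sigma|\ge2$.*

*Then $\|\mathrm E\{\sum_ir(\boldsymbol X_i)\,|\,Y\}\|=o(\sqrt p)$.*

*Proof.* The idea is to approximate the sum by a variable whose conditional expectation vanishes by antisymmetry. For large $M\ge1$ and $\delta>0$, let

$$\mathcal A=\{|r|\le M,\ q_\sigma\le\delta p^{|\sigma|-1}\text{ for all }|\sigma|\ge2\},\qquad f=\{r-\mathrm E_Q(r|\mathcal A)\}1_{\mathcal A}.$$

Put $\eta=\|r-f\|$. Both $r$ and $f$ have mean zero, $|f|\le2M$ and $\|f\|\le\|r\|$. By (b) and (c), $\limsup_p\{\eta+Q(\mathcal A^c)\}$ tends to $0$ as $M\to\infty$, uniformly in $\delta$.

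Label $p$ singletons of type $t$ as $W_{t,1},\dots,W_{t,p}$. For distinct indices $\boldsymbol j=(j_1,\dots,j_b)$, put $\boldsymbol W_{\boldsymbol j}=(W_{t(a),j_a})_{a\le b}$. Define

$$\Delta(x,w)=\{f(x)1_{\mathcal A}(w)-f(w)1_{\mathcal A}(x)\}\,q(w).$$

The pair $(\boldsymbol X_i,\boldsymbol W_{\boldsymbol j})$ has density $q(x)$, and $q(x)\Delta(x,w)$ is antisymmetric in $(x,w)$. Exchanging $\boldsymbol X_i$ with $\boldsymbol W_{\boldsymbol j}$ permutes points within types, so it leaves the conditional law of $Y$ given the points unchanged. Therefore

$$\mathrm E\{\Delta(\boldsymbol X_i,\boldsymbol W_{\boldsymbol j})\,|\,Y\}=0.$$

Let $H_0$ and $H_1$ be the averages over $\boldsymbol j$ of $(q1_{\mathcal A})(\boldsymbol W_{\boldsymbol j})$ and $(qf)(\boldsymbol W_{\boldsymbol j})$. Average $\Delta$ over $\boldsymbol j$, sum over $i$, and subtract the result from $\sum_ir(\boldsymbol X_i)$. What remains is

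$$\sum_i(r-f)(\boldsymbol X_i)+(1-H_0)\sum_if(\boldsymbol X_i)+H_1\sum_i1_{\mathcal A}(\boldsymbol X_i).$$

By independence, the norm in the lemma is thus at most

$$\sqrt n\,\eta+\sqrt n\,\|r\|\,\|1-H_0\|+n\|H_1\|.\tag{10}$$

Both $H_0$ and $H_1$ are U-statistics in the $p$ independent vectors $(W_{1,j},\dots,W_{T,j})$. Their means are $Q(\mathcal A)$ and $0$. Hoeffding's formula [9] bounds each variance by $\sum_{k=1}^b(b^2/p)^k\zeta_k$. Here $\zeta_k$ is the variance of the symmetrized kernel after all but $k$ arguments are integrated out.

For $|\sigma|=k\ge2$, integrating either kernel over the positions outside $\sigma$ gives a function bounded by $2Mq_\sigma1\{q_\sigma\le\delta p^{k-1}\}$. Hence $\zeta_k\le4M^2\delta p^{k-1}$.

For $H_0$, $\zeta_1\le1$. For $H_1$, the first projection is $b^{-1}\sum_a\mathrm E_Q(f\,|\,X_a=w_{t(a)})$. By (a), this vanishes when $f$ is replaced by $r$, so $\zeta_1\le\eta^2$. Consequently,

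$$\|1-H_0\|\le Q(\mathcal A^c)+o(1),\qquad p\|H_1\|^2\le b^2\eta^2+C_bM^2\delta.$$

Divide (10) by $\sqrt p$. Let $p\to\infty$, then $\delta\to0$, and then $M\to\infty$. □

### 7.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* In both classes, $(\gamma_{jl}^k)$ has largest eigenvalue at most $\lambda_k$. For $\mathcal M(\rho)$, its absolute row sums are at most $\lambda_k$. For $\mathcal E(\rho,d)$, write $\boldsymbol\Gamma=(1-\rho)\boldsymbol I+\rho\boldsymbol\Sigma$. Then $\boldsymbol\Sigma$ is a correlation matrix with eigenvalues at most $d+1$, and $(\gamma_{jl}^k)=(1-\rho^k)\boldsymbol I+\rho^k(\Sigma_{jl}^k)$. Apply (G1) to $\boldsymbol\Sigma$.

This gives the upper bound in the following identity, which holds for every weight:

$$\lim_{D\to\infty}\sup_{\boldsymbol\Gamma\in\mathcal G_D}F_{\boldsymbol\Gamma}(\beta)=\mathrm E\sum_k\lambda_k\int\beta_k(\theta,V)^2\,\mathrm d\nu.\tag{11}$$

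For the lower bound, by approximation it suffices to treat weights constant on finitely many cells with $\nu$-null boundaries. Divide the variables of each cell into independent blocks of size $b$, leaving a bounded number of singletons. For $\mathcal E(\rho,d)$, use $b=d+1$ and common correlation $\rho$. Within a block, $b^{-1}\sum_{j,l}\gamma_{jl}^k=\lambda_k$ for all $k$ simultaneously. For $\mathcal M(\rho)$, use $\gamma_{jl}=\rho^{|j-l|}$. The same average then increases to $\lambda_k$ as $b\to\infty$. This proves (11).

For a normalized weight, the Cauchy–Schwarz inequality gives

$$1\le\Big(\sum_k\lambda_k\int\beta_k^2\,\mathrm d\nu\Big)\Big(\sum_kA_k/\lambda_k\Big).$$

The weights (3) have $F(\beta)=\mathrm E\{1/J_L(V)\}$. Letting $L\to\infty$ proves the formula for $\mathcal R^*$. The formula for $\widetilde{\mathcal R}$ follows from (6) and (11).

Finally, $I^2\le(\sum_k\lambda_kA_k)(\sum_kA_k/\lambda_k)$. The $\lambda_k$ are distinct and $A_1>0$, so equality holds exactly when $A_k=0$ for all $k\ge2$. Continuity in $v$ and Section 7.1 complete the proof. □

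*Proof of Corollary 1.* For the Frank copula,

$$\frac{C_\theta(u|v)}{1-C_\theta(u|v)}=e^{-\theta v}\,\frac{1-e^{-\theta u}}{e^{-\theta u}-e^{-\theta}}.$$

Differentiation gives $s_\theta(z,v)=\theta\{2\Phi(z)-1\}$. Hence $A_k=\alpha_k\int\theta^2\,\mathrm d\nu$, where $\alpha_k=\langle2\Phi-1,h_k\rangle^2$. By (G1) and the formula for Spearman's correlation of a Gaussian pair,

$$\sum_k\alpha_kx^k=\frac2\pi\arcsin(x/2).$$

Thus $\sum_k\alpha_k=1/3$, $\alpha_k=0$ for even $k$, and $\alpha_k\asymp2^{-k}k^{-3/2}$ for odd $k$. Also,

$$\sum_k\lambda_k\alpha_k=\frac13+\frac{2d}\pi\arcsin(\rho/2),\qquad d\sum_k\frac{\alpha_k}{\lambda_k}\ \uparrow\ \sum_k\alpha_k\rho^{-k}.$$

For $\rho\ge1/2$, the last sum is $(2/\pi)\arcsin\{1/(2\rho)\}$, which gives the stated limit.

For $\rho<1/2$, put $k_0=\log d/\log(1/\rho)$. The nonzero terms $\alpha_k/\lambda_k$ are of order $k^{-3/2}(2\rho)^{-k}/d$ below $k_0$, and of order $k^{-3/2}2^{-k}$ above it. Their sum is therefore of order $k_0^{-3/2}2^{-k_0}$, as required. □

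### 7.5 Proof of Theorem 3

Since the links are not of probit form, there is a $k\ge3$ with $\bar A:=\mathrm EA_k(V)>0$. Choose $\alpha$ with $1<\alpha\iota<\liminf N/N^*$, and let $n=\lceil\alpha\log D\rceil$. Take $\delta>0$ so small that

$$\rho-4\delta>\rho^2,\qquad-\tfrac\alpha2\log\{1-(\rho-3\delta)^2\}>1.\tag{12}$$

Let $\hat v$ be the corrected proxy with weights (3), and write $\xi=\xi_\beta$. The constants $c,C$ below do not depend on $\delta$ or $L$.

**Step A: locating strong edges.** For observations $2,\dots,n+1$, estimate the residuals by substituting the proxies for the latent values. Join $j$ and $l$ if the cosine between their estimated residual vectors in $\mathbb R^n$ is at least $\rho-2\delta$. Then delete all edges at vertices of degree greater than two.

Let $\mathcal J$ be the set of vertices that retain a neighbor, and let $l(j)$ be the smallest such neighbor. This selection is independent of the first observation. Each index occurs in at most three pairs $(j,l(j))$. Let $\mathcal W$ be the set of $j$ such that $\gamma_{jl}<\rho-\delta$ for all $l\ne j$. The claim is that, apart from $o_p(D)$ indices,

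$$j\in\mathcal J\ \Rightarrow\ \gamma_{j,l(j)}\ge\rho-4\delta,\qquad j\notin\mathcal W\ \Rightarrow\ j\in\mathcal J.\tag{13}$$

Let $\gamma_{jl}^*$ be the cosine computed from the true residuals. By (6), the largest error in an estimated residual is $o_p(1)$. The bound $\Pr(\chi_n^2\le xn)\le(xe^{1-x})^{n/2}$ for $x<1$ shows that all $D$ true residual vectors have norm at least $c\sqrt n$, with probability tending to one. So the estimated cosines differ from the $\gamma_{jl}^*$ by $o_p(1)$, uniformly.

Call $j$ good if both of the following hold for every $l\ne j$:

- $\gamma_{jl}^*<\rho-3\delta$ whenever $\gamma_{jl}<\rho-4\delta$;
- $\gamma_{jl}^*>\rho-3\delta/2$ whenever $\gamma_{jl}\ge\rho-\delta$.

There are $O(\log D)$ indices $l$ with $|\gamma_{jl}|>D^{-2}$. For each, the probability that $|\gamma_{jl}^*-\gamma_{jl}|\ge\delta/2$ is exponentially small in $n$. For any other $l$, Pinsker's inequality puts the two residual vectors within total variation distance $\sqrt nD^{-2}$ of independence. For independent vectors, the spherical cap bound gives

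$$\Pr(\gamma_{jl}^*\ge x)\le(1-x^2)^{(n-1)/2}.$$

At $x=\rho-3\delta$ this is $o(1/D)$, by (12). Thus all but $o_p(D)$ vertices are good.

By (12), a pair with correlation at least $\rho-4\delta$ is adjacent in the chain. When the cosine errors are below $\delta/2$, a good vertex is joined only to such neighbors, and so has degree at most two. Every edge of correlation at least $\rho-\delta$ between good vertices is then retained. This proves (13).

**Step B: a pair correction.** With the polynomial $f$ of Lemma 2 below, define

$$H(w)=\sum_{j\in\mathcal J}a_k(\theta_j,w)\,f\big(z_j(U_j,w),z_{l(j)}(U_{l(j)},w)\big),\qquad v^\dagger=\hat v-\frac\delta DH(\hat v).$$

Put $\zeta=D^{-1/2}H(V)$. Let $\tau$ be the conditional mean of $H'(V)/D$ given $V$ and the selection, so that $|\tau|\le C$. By Lemma 2(a), $\zeta$ has conditional mean zero, even if some pairs are wrongly selected. By (G2), $\mathrm E\zeta^2\le C$, $\zeta=O_*(1)$ and $H'(V)/D=\tau+o_*(1)$. Also, $\sup_w|H''(w)|/D=O_*(1)$. Taylor's formula and (7) give

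$$\sqrt D(v^\dagger-V)=(1-\delta\tau)\xi-\delta\zeta+o_*(1).\tag{14}$$

The conditional expectations of $f$ and its derivatives given one argument are polynomials whose coefficients are polynomial in the correlation. So parts (b) and (c) of Lemma 2 hold with error $O(\delta)$ for correlations in $[\rho-4\delta,\rho]$. By (13),

$$\tau\ge D^{-1}\sum_{j\notin\mathcal W}a_k(\theta_j,V)^2-C\delta-o_*(1).\tag{15}$$

Consider a selected pair $(j,l)$ with correlation in this range, and a variable $i$ at distance $e\ge0$ from the pair along the chain. By the Markov property, in computing the covariance with $\psi_i(Z_i,v)$, one can replace $f(Z_j,Z_l)$ by its conditional expectation given the nearer endpoint. By (G1), the covariance is at most $C\delta\rho^e$ in absolute value. The exceptional pairs in (13) contribute $o(1)$ to $\zeta$ in $L^2$, by (G2). Summing gives

$$|\mathrm E\,\xi\zeta|\le C\delta+o(1).\tag{16}$$

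**Step C: a gain for every $\boldsymbol\Gamma$.** Put $x=\mathrm E\,D^{-1}\sum_{j\in\mathcal W}a_k(\theta_j,V)^2$, so that $0\le x\le\bar A+o(1)$. By (G1) and $A_1\le\lambda_1J_L\le\lambda_1I$, one has $c\le\mathrm E(\xi^2|V)\le C$ for large $D$. Hence (14)–(16) imply

$$D\,\mathrm E(v^\dagger-V)^2\le\mathrm E\xi^2-c\delta(\bar A-x)+C\delta^2+o(1).$$

For $j\in\mathcal W$, $\sum_l\max(\gamma_{jl},0)\le\lambda_1-2\delta$. Write $b_j=\beta_1(\theta_j,V)\ge c\,a_1(\theta_j,V)\ge0$. In the first Hermite term of (2),

$$\sum_{j,l}\gamma_{jl}b_jb_l\le\sum_jb_j^2\sum_l\max(\gamma_{jl},0)\le\lambda_1\sum_jb_j^2-2\delta\sum_{j\in\mathcal W}b_j^2.$$

By (5) and the Cauchy–Schwarz inequality, $\mathrm E\,D^{-1}\sum_{j\in\mathcal W}b_j^2\ge cx^2$. Bounding the other Hermite terms as in (11) gives

$$D\,\mathrm E(v^\dagger-V)^2\le\mathrm E\{1/J_L(V)\}-c\delta(x^2+\bar A-x)+C\delta^2+o(1).$$

The function $x^2+\bar A-x$ has a positive minimum on $[0,\bar A]$. Choose $\delta$ small and then $L$ large. The right side is then eventually below $\mathcal R^*$ by a fixed positive amount, uniformly in $\boldsymbol\Gamma$. □

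**Lemma 2.** *Let $k\ge3$, and let $\mathrm E_\gamma$ refer to a standard normal pair $(X,Y)$ with correlation $\gamma$. There is a polynomial $f(x,y)$ such that:*

*(a) $\mathrm E_\gamma f=0$ for every $\gamma$;*

*(b) $\mathrm E_\rho(f|X)=\mathrm E_\rho(f|Y)=0$;*

*(c) $\mathrm E_\rho\{m_\theta(X,v)\,\partial_xf+m_{\theta'}(Y,v)\,\partial_yf\}=a_k(\theta,v)$ for all $\theta,\theta',v$.*

*Proof.* Let $P(x,y)=(y-\rho x)(x-\rho y)^2P_0(x,y)$, where

$$P_0=x+\frac{2\rho+\rho^3}{1+2\rho^2}\,y\quad(k=4),\qquad P_0=x^3-\frac{\rho^2}{1+2\rho^2}\,xy^2\quad(k=6),$$

and $P_0=x^{k-3}$ otherwise. Then $P$ is homogeneous of degree $k$ and contains no monomial $(xy)^{k/2}$. Moreover,

$$P(1,\rho)=P(\rho,1)=\partial_yP(\rho,1)=0,\qquad\partial_xP(1,\rho)\ne0.$$

Let $f_0(x,y)=\mathrm E\,P(x+\mathrm iX',y+\mathrm iY')$ be the Wick transform of $P$, where $(X',Y')$ is an independent standard normal pair with correlation $\rho$. Since

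$$\mathrm E_\gamma\exp\{s(X+\mathrm iX')+t(Y+\mathrm iY')\}=\exp\{(\gamma-\rho)st\},$$

only a monomial $(xy)^{k/2}$ could contribute to $\mathrm E_\gamma f_0$. So $f_0$ satisfies (a).

When $\gamma=\rho$, $Y+\mathrm iY'$ equals $\rho(X+\mathrm iX')$ plus an independent circular complex Gaussian variable. All positive powers of the latter have mean zero. Therefore

$$\mathrm E_\rho(f_0|X)=P(1,\rho)\sqrt{k!}\,h_k(X),\qquad\mathrm E_\rho(f_0|Y)=P(\rho,1)\sqrt{k!}\,h_k(Y),$$

which gives (b). The same formulas apply to the derivatives of $f_0$. They show that $\mathrm E_\rho(\partial_yf_0|Y)=0$ and that $\mathrm E_\rho(\partial_xf_0|X)$ is a nonzero multiple of $h_{k-1}(X)$. By (5), a constant multiple of $f_0$ satisfies (c). □
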